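# Regularized non-saturating GAN training as divergence minimization: an exact characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Shannon et al. (2020) showed that the non-saturating generator gradient of a generative adversarial network (GAN) is the gradient of an f-divergence, provided the critic is optimal among all functions. Practical critics are penalized or constrained. We determine exactly when the result survives, within a broad class of convex penalties and constraints. Apart from the degenerate case of two-valued critics, it survives if and only if the penalty obeys a coarea formula, as the unsquared gradient penalty does. In that case we give the divergence explicitly. Otherwise the generator gradient need not be the gradient of any function, and training can cycle forever even though the critic is always optimal. For the R1 penalty, such cycles exist for every smooth positive data density and every penalty weight.

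## 1 Introduction

A GAN trains a generator against a critic which tries to tell generated samples from data (Goodfellow et al., 2014). Two modifications of the original game are common. The generator uses the *non-saturating* loss, and the critic is *regularized*, for example by a Lipschitz bound (Miyato et al., 2018) or by the R1 gradient penalty (Mescheder et al., 2018). StyleGAN uses both modifications (Karras et al., 2019).

Each modification alone is compatible with divergence minimization. With an unrestricted critic, Shannon et al. (2020) showed that non-saturating training follows the gradient of the softened reverse KL divergence $4\,\mathrm{KL}(\frac12p+\frac12q\,\|\,p)$, and gave the corresponding result for every f-GAN. With the original loss, restricting the critic replaces the divergence by a weaker one (Farnia and Tse, 2018). Neither argument covers the combination: the first needs the critic to equal the log density ratio, and the second needs a zero-sum game.

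Our main result characterizes the combination. We extend the theorem of Shannon et al. to every penalty of the form
$$\int F(\{d>t\})\,dt,$$
where $d$ is the critic and $F$ is a submodular cost on sets (§3.2). Their theorem is the case $F=0$. We then show that, within our class of penalties, no further extension is possible (§3.3).

Our second contribution is a set of tools for proving this converse on an arbitrary probability space, without any differentiability of the penalty (§4).

Finally, we show that the failure affects the dynamics, by constructing generators that move around a closed loop forever (Appendix A). Earlier work is discussed in §5.2.

## 2 Regularized f-GAN training

This section adds a critic penalty to the f-GAN framework (Nowozin et al., 2016), in the parameterization of Shannon et al. (2020).

### 2.1 Regularized f-GAN formulation

Fix a probability space $(X,\mu)$. The data density $p$ and generator density $q$ are taken with respect to $\mu$ and are positive almost everywhere. We write
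$$\langle v,v'\rangle=\int vv'\,d\mu,\qquad \bar v=\langle 1,v\rangle,\qquad p(A)=\int_Ap\,d\mu,$$
and $\|\cdot\|$ for the $L^2$ norm. Let $\mathcal P_C$ be the set of densities with values in $[C^{-1},C]$, and give $\mathcal P=\bigcup_C\mathcal P_C$ the $L^\infty$ topology.

A *defining function* is a smooth $f:(0,\infty)\to\mathbb R$ with $f''>0$ and $f(1)=f'(1)=0$. It determines $D_f(p,q)=\int qf(p/q)\,d\mu$ and
$$E_f(p,q,d)=\int\big(p\,a_f(d)-q\,b_f(d)\big)\,d\mu,$$
where
$$a_f(0)=b_f(0)=0,\qquad a_f'(t)=e^tf''(e^t),\qquad b_f'(t)=e^ta_f'(t).$$
The integrand is maximized by $d^*=\log(p/q)$, and $E_f(p,q,d^*)=D_f(p,q)$.

The critic is trained with a fixed defining function $h$, and we abbreviate $a=a_h$, $b=b_h$. We assume that $a$ is concave and $b$ is convex. This holds for KL, for reverse KL, and for the conventional Jensen–Shannon choice $h''(u)=2/(u(1+u))$. Since $b''=e^t(a'+a'')$, the functions $a''$ and $b''$ never vanish together. Hence
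$$k_t=a'(t)p-b'(t)q$$
has strictly negative $t$-derivative almost everywhere on $X$.

Given a weight $\gamma>0$, the critic maximizes
$$E_h(p,q,d)-\gamma R(d).\tag{1}$$
We call a penalty $R:L^2\to[0,\infty]$ **admissible** if it is convex and lower semicontinuous, $R(0)=0$, $R(d+c)=R(d)$ for constants $c$, and at least one of the following holds:

- **(L)** $R(d\vee v)+R(d\wedge v)\le R(d)+R(v)$ for all $d,v$, where $\vee$ and $\wedge$ are pointwise maximum and minimum.
- **(B)** Each set $\{d:R(d)+\|d\|_1\le C\}$ is bounded in $L^\infty$.

Invariance under constants means that the output bias is unpenalized. The value $\infty$ encodes constraints.

On $\mathbb R^K$, with $\mu$ having a continuous positive Lebesgue density, (L) covers Lipschitz constraints and the gradient penalties $\int|\nabla d|^r\,d\mu$ for $r\ge1$. The case $r=1$ is understood as total variation. Condition (B) covers linear critics on finitely many bounded features and squared RKHS norms, modulo constants, for bounded kernels. It is automatic when $X$ is finite.

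### 2.2 Properties of the optimal critic

**Lemma 1.** *Let $R$ be admissible and $p\in\mathcal P$. For each $q\in\mathcal P$, (1) has a unique maximizer $d_q\in L^2$. On each $\mathcal P_C$, the map $q\mapsto d_q$ is bounded in $L^\infty$ and Lipschitz in $L^2$. A bounded $d$ equals $d_q$ if, for some $\xi\in\partial R(d)$,*
$$q=pe^{-d}-\gamma\xi/b'(d).\tag{2}$$

*Proof.* Under (L), clipping $d$ at $\pm\|d^*\|_\infty$ does not increase $R$ or decrease $E_h$. Under (B), we use the bound $pa(t)-qb(t)\le c_1-c_2|t|$, which holds uniformly on $\mathcal P_C$ with $c_2>0$. It bounds $R(d)+\|d\|_1$ for every critic that does at least as well as $d=0$.

In both cases we may restrict (1) to a fixed $L^\infty$ ball. This ball is weakly compact in $L^2$, and on it (1) is concave and upper semicontinuous. So a maximizer exists, and it is unique by strict concavity.

On the ball, (1) is strongly concave uniformly over $\mathcal P_C$. Adding the optimality inequalities for $q$ and $q'$ gives, for some $c>0$,
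$$c\|d_q-d_{q'}\|^2\le\langle q'-q,\ b(d_q)-b(d_{q'})\rangle.$$
The Lipschitz bound follows. Finally, (2) says that $a'(d)p-b'(d)q=\gamma\xi$, which suffices for optimality by concavity. ∎

## 3 Regularized non-saturating GAN training

In this section we define what it means for training to follow an objective, extend the divergence minimization theorem, and state its converse.

### 3.1 Training procedure

In a *hybrid $(f,h)$* scheme (Poole et al., 2016), the generator differentiates $E_f$ while the critic trained with $h$ is held fixed. It is enough to consider one generator parameter $\lambda$ at a time. With an optimal critic, the generator gradient is
$$G(\lambda)=-\langle b_f(d_{q_\lambda}),\dot q_\lambda\rangle.\tag{3}$$
The non-saturating scheme uses $a$ in place of $b_f$. As Shannon et al. observed, it is therefore the hybrid scheme with
$$f''(u)=h''(u)/u.\tag{4}$$

We call non-saturating training **conservative** at $(p,\gamma)$ if some function $V:\mathcal P\to\mathbb R$ satisfies $\frac{d}{d\lambda}V(q_\lambda)=G(\lambda)$ along every line segment in $\mathcal P$. This is a weak requirement, since $V$ need not be a divergence. When it holds, Lemma 1 gives
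$$V(q')-V(q)=-\langle a(d_q),q'-q\rangle+O(\|q'-q\|^2)$$
uniformly on $\mathcal P_C$. The *circulation* $\oint G$ then vanishes on every closed $L^2$-Lipschitz curve in $\mathcal P_C$.

### 3.2 Equivalence to divergence minimization

A *boundary cost* is a map $F$ from measurable sets to $[0,\infty]$ such that $F(\emptyset)=F(X)=0$, $F$ is lower semicontinuous for the distance $\mu(A\triangle B)$, and
$$F(A\cup B)+F(A\cap B)\le F(A)+F(B).$$
Its **coarea penalty**, also known as its Choquet integral or Lovász extension, is
$$R_F(d)=\int_{\mathbb R}F(\{d>t\})\,dt.$$
Define the regularized divergence
$$D_f^{\gamma F}(p,q)=\int_0^\infty f''(u)\left(\sup_A\Big[p(A)-uq(A)-\frac{\gamma F(A)}{uh''(u)}\Big]-(1-u)_+\right)du.\tag{5}$$

The following result needs no bounds on the densities or their ratio.

**Theorem 1.** *Let $F$ be a boundary cost, $R=R_F$, $\gamma>0$, and let $f$ be any defining function.*

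*(a) If $D_h(p,q)<\infty$, then (1) has a unique maximizer $d_q$ among all measurable real-valued functions.*

*(b) Let $\lambda\mapsto q_\lambda$ be a $C^1$ curve of densities from $[0,1]$ to $L^1$. Suppose that $D_f(p,q_0)$, every $D_h(p,q_\lambda)$, and $\sup_\lambda\|b_f(d_{q_\lambda})\dot q_\lambda\|_1$ are finite. Then*
$$D_f^{\gamma F}(p,q_\lambda)-D_f^{\gamma F}(p,q_0)=\int_0^\lambda G(s)\,ds\qquad(0\le\lambda\le1).$$

*In particular, non-saturating training follows the gradient of (5), with $f$ given by (4).*

*Proof.* We optimize the level sets of the critic one at a time, as in total variation denoising (Chambolle and Darbon, 2009). Put
$$\Psi_t(A)=\int_Ak_t\,d\mu-\gamma F(A).$$
The deficit $\Phi=\sup\Psi_t-\Psi_t$ is nonnegative, submodular and lower semicontinuous. In particular $\Phi(A\cup B)\le\Phi(A)+\Phi(B)$. If $\Phi(B_n)\le2^{-n}$, then $\Phi(\bigcup_{m\ge n}B_m)\le2^{1-n}$, so $\limsup B_n$ has deficit zero. Thus $\Psi_t$ has a maximizer $A_t$.

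For $s<t$ and any choice of maximizers, submodularity gives
$$0\le\Psi_s(A_s)-\Psi_s(A_s\cup A_t)+\Psi_t(A_t)-\Psi_t(A_s\cap A_t)\le\int_{A_t\setminus A_s}(k_t-k_s)\,d\mu.$$
Since $k_t<k_s$, the maximizers are nested: $A_t\subseteq A_s$ up to a null set. Comparing $A_t$ with $\emptyset$ and with $X$ gives
$$q(A_t)\le e^{-t},\qquad p(A_t^c)\le e^tq(A_t^c).\tag{6}$$
Hence $d(x)=\sup\{t\in\mathbb Q:x\in A_t\}$ is finite almost everywhere. As rational $s\downarrow t$, the sets $A_s$ increase to $\{d>t\}$ and $k_s\to k_t$ in $L^1$. By lower semicontinuity of $F$, the set $\{d>t\}$ maximizes $\Psi_t$ for every real $t$.

Let $O_t=X$ for $t<0$ and $O_t=\emptyset$ for $t\ge0$. For any measurable $v$,
$$pa(v)-qb(v)=\int(1_{\{v>t\}}-1_{O_t})k_t\,dt.$$
This integrand is at most the one for $v=d^*$, which is nonnegative and has total integral $D_h(p,q)<\infty$. We may therefore exchange integrals:
$$E_h(p,q,v)-\gamma R_F(v)=\int\big[\Psi_t(\{v>t\})-\Psi_t(O_t)\big]\,dt.\tag{7}$$
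So $d$ is optimal, with a value in $[0,D_h(p,q)]$. If $v$ is also optimal, then $\{v>t\}$ maximizes $\Psi_t$ for almost every $t$, and nestedness forces $v=d$ almost everywhere. This proves (a).

For (b), put
$$M_t(q)=\max_A\Psi_t(A)-\Psi_t(O_t),\qquad w(t)=f''(e^t)/h''(e^t).$$
Substituting $u=e^t$ in (5) gives
$$D_f^{\gamma F}(p,q)=\int w(t)M_t(q)\,dt.$$
We have $wa'=a_f'$ and $wb'=b_f'$. So for $F=0$ this integral is $E_f(p,q,d^*)=D_f(p,q)$, and in general $0\le D_f^{\gamma F}\le D_f$.

The function $M_t(q_\lambda)$ is jointly continuous in $(t,\lambda)$ and Lipschitz in $\lambda$. At each $\lambda$, it is touched from below by the differentiable function obtained by freezing $A=\{d_{q_\lambda}>t\}$. Wherever its derivative exists, therefore,
$$\partial_\lambda M_t(q_\lambda)=-b'(t)\big\langle1_{\{d_{q_\lambda}>t\}}-1_{O_t},\ \dot q_\lambda\big\rangle.$$
Integrated against $w(t)\,dt$, the right side gives $G(\lambda)$, and its absolute value gives at most $\|b_f(d_{q_\lambda})\dot q_\lambda\|_1$. Integrating in $\lambda$ and applying Fubini's theorem proves (b). ∎

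For conventional GANs, the integrability assumptions can be checked without knowing the critic. There $D_h$ is bounded and $|a(t)|\le2\log2+2(-t)_+$. The second inequality in (6) and Markov's inequality give
$$q(d_q\le t)\le2q(d^*\le t+\log2).$$
By Cauchy–Schwarz, it suffices that the Fisher information and $\mathbb E_{q_\lambda}[(\log(q_\lambda/p))_+^2]$ be bounded in $\lambda$.

Some instances of the theorem are:

- **No penalty.** For $F=0$, the critic is $d^*$ whatever $h$ is, and (5) is $D_f$. This recovers the result of Shannon et al.
- **The unsquared gradient penalty.** Suppose the data have a continuous positive Lebesgue density on $\mathbb R^K$, and let $F$ be the perimeter weighted by that density. Perimeter is submodular and lower semicontinuous, and the integral of the perimeters of the level sets is the total variation (Ambrosio et al., 2000, §3.3). So $R_F(d)=\mathbb E_p|\nabla d|$, and conventional non-saturating training follows
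$$\int_0^\infty\frac{2}{u^2(1+u)}\left(\max_A\Big[p(A)-uq(A)-\frac{\gamma(1+u)}2F(A)\Big]-(1-u)_+\right)du.$$
- **Feature and order constraints.** Let $F$ be $0$ on a family of sets containing $\emptyset$ and $X$ that is closed under countable unions, countable intersections and null modifications. Let $F$ be $\infty$ elsewhere. This covers critics that are arbitrary functions of fixed features, and critics that are monotone in those features.

### 3.3 Failure for all other penalties

Call $R$ **non-binary** if some critic with $R(d)<\infty$ is not almost everywhere confined to two values. An assumption of this kind is necessary: on a two-point space, $\mathcal P$ is an interval and training is always conservative.

A *two-label generator* is a pair $(q^1_\lambda,q^2_\lambda)$ sharing one parameter. It describes a conditional GAN with two equally likely labels, each with data density $p$ and its own critic maximizing (1). Its gradient is the average of the two gradients.

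**Theorem 2.** *Let $R$ be admissible and non-binary.*

*(a) If $R=R_F$ for a boundary cost $F$, then non-saturating training is conservative for every $p\in\mathcal P$ and $\gamma>0$, with $V=D_f^{\gamma F}(p,\cdot)$.*

*(b) Otherwise, for every $p$ in an open dense subset of $\mathcal P$, there is $\gamma_0>0$ such that training is not conservative for any $\gamma\in(0,\gamma_0)$.*

*(c) Whenever training is not conservative, there is a periodic $C^1$ two-label generator whose gradient is a nonzero constant.*

Part (a) follows from Theorem 1. For $p,q\in\mathcal P$ and $|t|>\|d^*\|_\infty$, the function $k_t$ has constant sign, so $A_t=O_t$. The critic of Theorem 1 is thus bounded and agrees with that of Lemma 1, which also makes $G$ continuous. We prove (b) in §4 and (c) in Appendix A.

In the situation of (c), the gradient flow $\dot\lambda=-G(\lambda)$ traverses a closed loop of distributions forever. No function of the generator distribution can be strictly decreasing along it.

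A coarea penalty is positively homogeneous. If it is finite at $d$, it is also finite at the indicator of almost every level set of $d$. On $\mathbb R^K$, with $\mu$ of full support, case (b) therefore includes:

- the penalties $\int|\nabla d|^r\,d\mu$ for every $r>1$;
- Lipschitz constraints;
- linear critics on finitely many bounded continuous features, and RKHS critics with a bounded continuous kernel, unless all these critics are constant.

For hard constraints the value of $\gamma$ is irrelevant.

Theorem 2 fixes $R$ and varies $p$. The R1 penalty depends on $p$, so we treat it separately and obtain a stronger conclusion.

**Theorem 3.** *Let the data have any smooth positive Lebesgue density on $\mathbb R^K$, $K\ge1$, and let $R(d)=\frac12\mathbb E_p|\nabla d|^2$. For every $\gamma>0$ and $\delta>0$, there is a smooth periodic family of densities $q_\lambda$ with $|q_\lambda/p-1|\le\delta$ whose non-saturating gradient is a nonzero constant. The optimal critics are smooth and compactly supported.*

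This needs no labels. The proof is in Appendix A.

## 4 Tools to detect non-conservative gradients

This section proves Theorem 2(b). We express the circulation in terms of the penalty, turn its vanishing into a pointwise identity, and deduce the coarea formula from that identity.

We use two standard facts about lower semicontinuous convex functions (Bauschke and Combettes, 2017). Let $Pz$ be the minimizer of $R(d)+\frac12\|d-z\|^2$.

- **(C1)** The subdifferential $\partial R$ is monotone. The map $z\mapsto(Pz,z-Pz)$ is a bijection from $L^2$ onto its graph, and both components are 1-Lipschitz.
- **(C2)** As $\tau\downarrow0$, the minimum of $R(d)+\|d-v\|^2/(2\tau)$ increases to $R(v)$. If $R(v)<\infty$, the minimizers converge to $v$. In particular, $P(L^2)$ is dense in $\{R<\infty\}$.

Invariance under constants also gives $\partial R(d+c)=\partial R(d)$, and $\bar\xi=0$ for every subgradient $\xi$.

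### 4.1 Paths and circulation

Let
$$\Gamma=\{(d,\xi)\in L^\infty\times L^\infty:\xi\in\partial R(d)\}.$$
Given $(d_0,\xi_0)\in\Gamma$, put $R_0(d)=R(d)-R(d_0)-\langle\xi_0,d-d_0\rangle\ge0$. Let $J_\epsilon y$ be the minimizer of $R_0(d)+\frac\epsilon2\|d-y\|^2$.

**Lemma 2.** *The functions $J_\epsilon y$ are bounded in $L^\infty$, uniformly over $0<\epsilon\le1$ and $y$ in an $L^\infty$ ball.*

*Proof.* If $R$ satisfies (L), so does $R_0$, and $R_0(d_0+c)=0$ for every constant $c$. With $c=\|y-d_0\|_\infty$, clipping to $[d_0-c,d_0+c]$ increases neither term of the objective. Uniqueness gives $|J_\epsilon y-d_0|\le c$.

Under (B), comparison with $d_0$ bounds $\|J_\epsilon y-y\|$ and $R_0(J_\epsilon y)$. This bounds $R(J_\epsilon y)+\|J_\epsilon y\|_1$, as required. ∎

Taking $(d_0,\xi_0)=(0,0)$ and $\epsilon=1$ shows that $P$ preserves $L^\infty$-bounded sets.

A **path** is a curve $(d_s,\xi_s)$ in $\Gamma$, defined on a compact interval, that is bounded in $L^\infty$ and Lipschitz in $L^2$. It is differentiable in $L^2$ for almost every $s$. By (C1), every polygonal curve $z_s$ in $L^\infty$ gives a path $(Pz_s,z_s-Pz_s)$.

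Take a closed path and define $q_s$ by (2). With $f$ as in (4),
$$q_sa'(d_s)=pa_f'(d_s)-\gamma\xi_se^{-d_s}.$$
The first term, paired with $\dot d_s$, is the derivative of $\langle p,a_f(d_s)\rangle$. Two integrations by parts give
$$-\oint\langle a(d_s),\dot q_s\rangle\,ds=-\gamma\oint\langle\xi_s,e^{-d_s}\dot d_s\rangle\,ds=-\gamma\oint\langle e^{-d_s},\dot\xi_s\rangle\,ds.\tag{8}$$

To interpret (8) as a circulation, we must make $q_s$ a probability density. This leads to the quantity
$$I(p)=\oint\frac{\langle e^{-d_s},\dot\xi_s\rangle}{\langle p,e^{-d_s}\rangle}\,ds.$$

**Lemma 3.** *If a closed path has $I(p)\ne0$, then training is not conservative at $(p,\gamma)$ for any sufficiently small $\gamma$.*

*Proof.* Adding $\log\langle p,e^{-d_s}\rangle$ to $d_s$ preserves $I(p)$, so assume $\langle p,e^{-d_s}\rangle=1$. Consider the equation
$$e^{-c}-\gamma\langle\xi_s,1/b'(d_s+c)\rangle=1,\qquad |c|\le1.$$
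For small $\gamma$, the left side has $c$-derivative at most $-1/4$. It is Lipschitz in $s$ and equals $1+O(\gamma)$ at $c=0$. So there is a unique solution $c_s=O(\gamma)$, which is Lipschitz and has equal endpoint values.

Apply (2) to the closed path $(d_s+c_s,\xi_s)$. The resulting $q_s$ integrate to one, and for small $\gamma$ they form a closed Lipschitz curve in some $\mathcal P_C$. By Lemma 1, their optimal critics are $d_s+c_s$. By (8), the circulation is $-\gamma I(p)+O(\gamma^2)\ne0$. ∎

For a fixed closed path, $I$ is continuous on $\mathcal P$ and real-analytic along line segments. If it is nonzero somewhere, it is nonzero on an open dense set. To prove Theorem 2(b), we therefore assume for the rest of this section that
$$I(p)=0\quad\text{for every closed path and every }p\in\mathcal P,\tag{9}$$
and show that $R$ is a coarea penalty.

### 4.2 Varying the data distribution

**Lemma 4.** *Under (9), every path satisfies $\langle e^{-d_s},\dot\xi_s\rangle=0$ for almost every $s$.*

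*Proof.* For $z\in L^\infty$, put
$$U(z)=e^{-Pz}/\langle1,e^{-Pz}\rangle.$$
Along a path, write $U_s=U(d_s+\xi_s)$ and $\theta_s=\langle U_s,\dot\xi_s\rangle$. Associate with the path the pushforward of the signed measure $\theta_s\,ds$ under $s\mapsto U_s$. This is a measure on a compact subset of $L^2$.

*Step 1: the measure of a closed path is zero.* By homogeneity, (9) also holds for the unnormalized density $1+\epsilon v$, where $v\in L^\infty$ and $\epsilon$ is small. Thus
$$\oint\frac{\theta_s}{1+\epsilon\langle v,U_s\rangle}\,ds=0.$$
Expanding in $\epsilon$ gives $\oint\langle v,U_s\rangle^n\theta_s\,ds=0$ for all $n\ge0$. By polarization, the functions $\langle v,\cdot\rangle^n$ span an algebra. It contains the constants and separates points, so the Stone–Weierstrass theorem proves the claim.

The measure of a general path therefore depends only on the endpoints $x,y$ of $d_s+\xi_s$. Denote it by $m(x,y)$.

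Call a nonempty level set of $U$ a *cell*. A cell has the form
$$d+\mathbb R+(\partial R(d)\cap L^\infty),$$
and is closed and convex in $L^\infty$. On it, $z-Pz=(z-\bar z)-(d-\bar d)$.

*Step 2: no cell contains an affine hyperplane.* Suppose a cell contains a translate of a linear subspace $N\subset L^\infty$ of codimension at most one. For each $n\in N$, the set $\partial R(d)$ is then nonempty and contains $\xi+t(n-\bar n)$ for some $\xi$ and all real $t$. The subgradient inequality forces $\langle n-\bar n,v-d\rangle=0$ whenever $R(v)<\infty$. Subtracting the case $v=0$ shows that $v-\bar v$ annihilates $N$. So, modulo constants, the critics of finite penalty span at most one dimension.

By (C2), continuity of $P$, and the non-binary assumption, some $z\in L^\infty$ has $Pz$ nonconstant. All critics of finite penalty lie in $\operatorname{span}(1,Pz)$, and $Pz$ is not confined to two values. An exponential meets a straight line at most twice. Hence the component $\zeta$ of $U(z)$ orthogonal to this span is nonzero, and it is bounded.

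Adding a multiple of $\zeta$ to a subgradient gives another subgradient at the same point. So $P(y+t\zeta)=Py$ for all $y$ and $t$. Consider the parallelogram
$$0\to z\to z+\zeta\to\zeta\to0.$$
Its first and third sides cancel. Its total mass is $\langle U(z),\zeta\rangle-\langle1,\zeta\rangle=\|\zeta\|^2>0$, contradicting Step 1.

*Step 3: $m(x,y)$ is supported on $\{U(x),U(y)\}$.* Let $U_*$ be any other point of $L^2$. By Step 2 and Appendix B, some polygonal curve from $x$ to $y$ avoids $\{U=U_*\}$. Its image under $U$ is compact, carries $m(x,y)$, and omits $U_*$.

*Step 4: $m(x,y)$ has no atoms.* Fix a cell $S=\{U=U_*\}$ and let $\ell(z)=\langle U_*-1,z\rangle$. A segment meets $S$ in a closed interval, possibly empty. The mass that it assigns to $U_*$ is the increment of $\ell$ across that interval.

Suppose that $x_1,y_1\in S$ have $\ell(x_1)\ne\ell(y_1)$. By Step 2, there are $x_2,y_2\notin S$ with $\ell(x_2)=\ell(x_1)$ and $\ell(y_2)=\ell(y_1)$. The curve $x_2\to x_1\to y_1\to y_2$ assigns mass $\ell(y_1)-\ell(x_1)\ne0$ to $U_*$, contradicting Step 3. So $\ell$ is constant on $S$, and no segment assigns mass to $U_*$.

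Steps 3 and 4 give $m(x,y)=0$ for all $x,y$. Thus $\theta_s$ integrates to zero over every subinterval of every path, which proves the lemma. ∎

### 4.3 Recovering the coarea formula

Call a locally Lipschitz function $\chi:\mathbb R\to\mathbb R$ *null* if $\langle\chi(d_s),\dot\xi_s\rangle=0$ almost everywhere along every path. Lemma 4 says that $e^{-t}$ is null. We next show that flowing a critic along null functions preserves its subgradients.

**Lemma 5.** *Let $(d_0,\xi_0)\in\Gamma$. Let $y_\tau$, $0\le\tau\le T$, be a $C^1$ curve in $L^\infty$ with $y_0=d_0$ and $\dot y_\tau=\chi_\tau(y_\tau)$. Suppose the $\chi_\tau$ are null and are locally Lipschitz uniformly in $\tau$. Then $\xi_0\in\partial R(y_T)$.*

*Proof.* Let $\Pi$ be the $L^2$ projection onto the closed convex set
$$\{R_0=0\}=\{d:\xi_0\in\partial R(d)\}.$$
Fix $y\in L^\infty$ and put $B=\|y-\Pi y\|$. Comparison with $\Pi y$ gives
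$$R_0(J_\epsilon y)+\tfrac\epsilon2\|J_\epsilon y-y\|^2\le\tfrac\epsilon2B^2.$$
Every weak cluster point of $J_\epsilon y$ as $\epsilon\downarrow0$ is therefore $\Pi y$, and the norm bound makes the convergence strong. By Lemma 2, $\Pi$ preserves $L^\infty$-bounded sets.

Optimality gives $\xi_\epsilon:=\xi_0+\epsilon(y-J_\epsilon y)\in\partial R(J_\epsilon y)$. For $0<\delta<\epsilon\le1$,
$$(\xi_\epsilon-\xi_\delta)+\epsilon(J_\epsilon y-J_\delta y)=(\epsilon-\delta)(y-J_\delta y).$$
Taking squared norms and using monotonicity,
$$\|\xi_\epsilon-\xi_\delta\|^2+\epsilon^2\|J_\epsilon y-J_\delta y\|^2\le(\epsilon-\delta)^2B^2.$$
So $(J_sy,\xi_s)$ is a path on $[\delta,\epsilon]$, with $\|\dot\xi_s\|\le B$. For any null $\chi$,
$$|\langle\chi(\Pi y),\xi_\epsilon-\xi_\delta\rangle|=\left|\int_\delta^\epsilon\langle\chi(\Pi y)-\chi(J_sy),\dot\xi_s\rangle\,ds\right|\le\epsilon B\sup_{0<s\le\epsilon}\|\chi(\Pi y)-\chi(J_sy)\|.$$
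Let $\delta\to0$, divide by $\epsilon$, and let $\epsilon\to0$. The result is $\langle\chi(\Pi y),y-\Pi y\rangle=0$.

We finish with the usual flow-invariance argument (Brezis, 1970). The gradient of $\frac12\|y-\Pi y\|^2$ is $y-\Pi y$, so for some constant $L$,
$$\frac{d}{d\tau}\tfrac12\|y_\tau-\Pi y_\tau\|^2=\langle\chi_\tau(y_\tau)-\chi_\tau(\Pi y_\tau),\ y_\tau-\Pi y_\tau\rangle\le L\|y_\tau-\Pi y_\tau\|^2.$$
Since $y_0=\Pi y_0$, Grönwall's inequality gives $y_T=\Pi y_T$. ∎

*Proof of Theorem 2(b).* The flow of $e^{-t}$ takes $d$ to $\log(e^d+\tau)$. By Lemma 5, if $(d_s,\xi_s)$ is a path, then so is $(\log(e^{d_s}+\tau),\xi_s)$ for each $\tau\ge0$. Applying Lemma 4 to these paths gives, for almost every $s$,
$$\big\langle(e^{d_s}+\tau)^{-1},\dot\xi_s\big\rangle=0\quad\text{for all rational }\tau\ge0.$$
Expanding in $\tau$ yields $\langle e^{-nd_s},\dot\xi_s\rangle=0$ for all $n\ge1$. The case $n=0$ holds because $\bar\xi_s=0$. By the Weierstrass approximation theorem, every locally Lipschitz function is null.

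Now let $(d,\xi)\in\Gamma$, and let $\psi$ be nondecreasing and Lipschitz. For $0\le\tau<1$, the map $\psi_\tau=(1-\tau)\mathrm{id}+\tau\psi$ has a $(1-\tau)^{-1}$-Lipschitz inverse. Apply Lemma 5 with
$$y_\tau=\psi_\tau(d),\qquad\chi_\tau=(\psi-\mathrm{id})\circ\psi_\tau^{-1},$$
and let $T\uparrow1$. This gives $\xi\in\partial R(\psi(d))$. Taking $\psi=0$, and then approximating step functions, we obtain
$$\xi\in\partial R(0),\qquad \xi\in\partial R(1_{\{d>t\}})\quad\text{for all }t.\tag{10}$$

Define $F(A)=R(1_A)$. This is lower semicontinuous and vanishes on $\emptyset$ and $X$. The functional $R_F$ is lower semicontinuous on $L^2$ by Fatou's lemma, because $v_n\to v$ implies $1_{\{v_n>t\}}\to1_{\{v>t\}}$ whenever $\mu(v=t)=0$.

A subgradient $\xi$ at $0$ satisfies $\langle\xi,v\rangle\le R(v)$, with equality if $\xi\in\partial R(v)$. Also $\langle\xi,v\rangle=\int\langle\xi,1_{\{v>t\}}\rangle\,dt$, since $\bar\xi=0$. So (10) implies
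$$\langle\xi,v\rangle\le R_F(v)\ \text{ for all }v\in L^2,\qquad R_F(d)\le\langle\xi,d\rangle=R(d).\tag{11}$$
By (C1), $\Gamma$ is dense in the graph of $\partial R$. Since $R_F$ is lower semicontinuous and $\partial R(0)$ is closed, (11) extends to the whole graph.

Given $v\in L^2$, let $d_\tau$ be the minimizer in (C2), and put $\xi_\tau=(v-d_\tau)/\tau\in\partial R(d_\tau)$. By (11),
$$R_F(v)\ge\langle\xi_\tau,v\rangle=R(d_\tau)+\|v-d_\tau\|^2/\tau.$$
Letting $\tau\downarrow0$ gives $R_F(v)\ge R(v)$. If $R(v)<\infty$, then $d_\tau\to v$ and $R_F(d_\tau)\le R(d_\tau)\le R(v)$, so $R_F(v)\le R(v)$. Hence $R=R_F$.

Finally, convexity gives
$$F(A\cup B)+F(A\cap B)=2R\big(\tfrac12 1_A+\tfrac12 1_B\big)\le F(A)+F(B).$$
Thus (9) implies that $R$ is the coarea penalty of a boundary cost. ∎

## 5 Discussion

Here we describe the divergence (5), compare our results with earlier ones, and set out their consequences and limits.

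### 5.1 Qualitative properties of the regularized divergence

For fixed $F$, (5) is an integral of suprema of affine functions, so it is jointly convex in $(p,q)$. It lies between $0$ and $D_f$. If the sets of finite cost are dense, as they are for perimeter, it increases to $D_f$ as $\gamma\downarrow0$ by monotone convergence.

Unlike $D_f$, it can vanish when $q\ne p$:
$$D_f^{\gamma F}(p,q)=0\iff h''(1)\big(p(A)-q(A)\big)\le\gamma F(A)\ \text{ for all }A.$$
The right side says that $M_0(q)=0$. This is necessary because $M_t(q)$ is continuous and nonnegative. It is sufficient because both $\emptyset$ and $X$ then maximize $\Psi_0$, so nestedness gives $A_t=O_t$ for $t\ne0$. The unsquared gradient penalty thus ignores discrepancies whose mass is small relative to their boundary.

Some such tolerance is unavoidable. A nonzero admissible coarea penalty has a pair $(d,\xi)\in\Gamma$ with $\xi\ne0$, since otherwise $P$ is the identity. Homogeneity gives $\xi\in\partial R(0)$, so $D_f^{\gamma F}(p,p-\epsilon\xi)=0$ for $p\in\mathcal P$ and small $\epsilon>0$.

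Together with Theorem 2, this shows that the unregularized case is exceptional. Among admissible non-binary penalties, *only $R=0$ makes non-saturating training follow, for all $p$ and $\gamma$, an objective whose unique minimizer is $q=p$.*

### 5.2 Previous analyses of non-saturating and regularized training

Arjovsky and Bottou (2017) identified the objective behind the conventional non-saturating gradient. Shannon et al. (2020) recognized it as an f-divergence and established (4) for general f-GANs. Yi et al. (2023) showed that any generator loss with strictly negative derivative in the log density ratio corresponds to an f-divergence. These identities require an unrestricted optimal critic, which is the case $F=0$ here.

Farnia and Tse (2018) and Birrell et al. (2022) study divergences obtained by maximizing the variational bound over a restricted class of critics. These describe zero-sum training, whose generator gradient is the derivative of the maximum of (1) for every admissible penalty. Theorem 2 shows that this property generally does not carry over to the non-saturating loss.

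Fedus et al. (2018) and Jolicoeur-Martineau (2018) question the divergence minimization view, largely on experimental grounds. Mescheder et al. (2018) exhibit oscillations caused by the joint dynamics of critic and generator. Our cycles have a different cause, since the critic is unique and optimal at every instant.

The ingredients of Theorem 1 are classical. Level-set decompositions are standard for isotonic regression, total variation and submodular minimization (Barlow and Brunk, 1972; Chambolle and Darbon, 2009; Bach, 2013). For $F=0$, (5) is a form of the integral representation of f-divergences (Liese and Vajda, 2006).

The closest analogue of Theorem 2 that we know is due to Kirisits et al. (2019). They show that a compact convex subset of $\mathbb R^n$ is a submodular base polyhedron exactly when every point has a best approximation in it that is simultaneously optimal for all losses $\sum_i\varphi(\cdot)$ with $\varphi$ convex. Our hypothesis instead concerns the integrability of a single training rule, and we allow infinite-dimensional spaces and non-homogeneous penalties. The link between non-integrability and improving cycles also has a precedent in consumer theory (Hurwicz and Richter, 1979).

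### 5.3 Practical implications and limits

- **More critic updates do not remove the obstruction.** Theorem 3 already uses the exact R1-penalized optimum.
- **The unsquared gradient penalty has an objective that can be monitored.** When $D_f(p,q)<\infty$, repeating (7) with the weight $w(t)=e^{-t}$ gives
$$D_f^{\gamma F}(p,q)=E_f(p,q,d_q)-\gamma R_F(-e^{-d_q}).$$
For a smooth critic, the subtracted term is $\gamma\,\mathbb E_p[e^{-d_q}|\nabla d_q|]$.
- **Coarea critics may have jumps.** The gradient (3) differentiates the expected loss. Backpropagation through individual samples would miss the contribution of a jump.
- **The cycles are existence results.** We do not claim that a given architecture encounters them. We also do not determine when the label in Theorem 2(c) can be removed for general penalties.

All our results concern population losses and convex penalties that do not depend on $q$. Non-convex classes of finite neural networks are outside their scope.

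## Appendix A. Generators that cycle

A loop with nonzero circulation may still contain stationary points. Both constructions below remove them by adding a back-and-forth motion that cancels the fluctuations of the gradient.

*Proof of Theorem 2(c).* Some triangle in $\mathcal P$ has nonzero circulation. Otherwise, integrating $G$ along segments from a base point would define a potential.

One side of this triangle contains a segment $r_\tau$, $0\le\tau\le1$, along which the gradient is positive when suitably oriented. Let $W(\tau)$ be the integral of that gradient from $0$ to $\tau$. Then $W$ is a $C^1$ diffeomorphism onto $[0,W(1)]$.

Repeated midpoint subdivision gives arbitrarily small subtriangles with nonzero circulation. Take one, with circulation $\kappa$. Traverse its boundary by a smooth 1-periodic curve $q^1_\lambda$ whose velocity vanishes at the corners, and let $G_1$ be the gradient along it. The function
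$$B(\lambda)=\kappa\lambda-\int_0^\lambda G_1(s)\,ds$$
is periodic and $C^1$. By Lemma 1, it is bounded by a fixed multiple of the subtriangle's perimeter. We may thus assume $|B|<W(1)/2$. Set
$$q^2_\lambda=r_{\tau(\lambda)},\qquad \tau(\lambda)=W^{-1}\big(W(1)/2+B(\lambda)\big).$$
Its gradient is $B'=\kappa-G_1$. The two-label gradient is therefore the constant $\kappa/2\ne0$. ∎

*Proof of Theorem 3.* Take $\mu$ to be the data distribution, with Lebesgue density $\rho$, so that $p\equiv1$. For $d\in C_c^\infty$, put
$$\xi(d)=-\Delta d-\nabla\log\rho\cdot\nabla d,\qquad Q(d)=e^{-d}-\gamma\xi(d)/b'(d),\qquad n(d)=\int(Q(d)-1)\,d\mu.$$
Integration by parts gives $\langle\xi(d),v\rangle=\int\nabla d\cdot\nabla v\,d\mu$, so $\xi(d)\in\partial R(d)$. If $Q(d)>0$ and $n(d)=0$, then $Q(d)\in\mathcal P$ and its optimal critic is $d$, by Lemma 1. Both $n(d)$ and $-\langle a(d),\partial_\lambda Q(d)\rangle$ are additive over critics supported in disjoint balls. We use three such balls.

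In the first ball, take smooth compactly supported $\varphi_1\ne0$ and $\varphi_2$, with $\varphi_2=1$ near the support of $\varphi_1$. Define
$$\phi_\lambda=\epsilon\big((1+\cos\lambda)\varphi_1+(\sin\lambda)\varphi_2\big),\qquad G_0=-\langle a(\phi_\lambda),\partial_\lambda Q(\phi_\lambda)\rangle.$$
Direct differentiation gives
$$\langle\xi(\phi),e^{-\phi}\dot\phi\rangle=\frac{d}{d\lambda}\,\frac12\int e^{-\phi}|\nabla\phi|^2\,d\mu-\frac12\int e^{-\phi}|\nabla\phi|^2\dot\phi\,d\mu.$$
Identity (8) did not use normalization, so
$$\oint G_0=\frac\gamma2\oint\!\int e^{-\phi}|\nabla\phi|^2\dot\phi\,d\mu\,d\lambda=\pi\gamma\epsilon^3\int|\nabla\varphi_1|^2\,d\mu+O(\epsilon^4).$$
The only cubic term that is not a total derivative comes from $\oint(1+\cos\lambda)^2\cos\lambda\,d\lambda=2\pi$. Hence $\kappa=\frac1{2\pi}\oint G_0$ is positive for small $\epsilon>0$.

In the other two balls, take smooth compactly supported $\psi_1,\psi_2$ with $\bar\psi_i=1$. Put
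$$n_i(\alpha)=n(\alpha\psi_i),\qquad W_i(\alpha)=-\int_0^\alpha\langle a(s\psi_i),\partial_sQ(s\psi_i)\rangle\,ds.$$
Then $n_i(0)=0$, $n_i'(0)=-1$, and
$$W_i'(\alpha)=\Big(a'(0)\|\psi_i\|^2+\gamma\int|\nabla\psi_i|^2\,d\mu\Big)\alpha+O(\alpha^2).$$
Choose arbitrarily small $\alpha_1^*>0>\alpha_2^*$ with $n_1(\alpha_1^*)+n_2(\alpha_2^*)=0$. At this point, $n_1',n_2'<0$ and $W_1'>0>W_2'$. So the map
$$(\alpha_1,\alpha_2)\mapsto\big(n_1(\alpha_1)+n_2(\alpha_2),\ W_1(\alpha_1)+W_2(\alpha_2)\big)$$
has Jacobian determinant $n_1'W_2'-n_2'W_1'>0$.

For sufficiently small $\epsilon$, the inverse function theorem gives smooth $\alpha_i(\lambda)$ near $\alpha_i^*$ with
$$n_1(\alpha_1)+n_2(\alpha_2)=-n(\phi_\lambda),$$
$$W_1(\alpha_1)+W_2(\alpha_2)=W_1(\alpha_1^*)+W_2(\alpha_2^*)+\kappa\lambda-\int_0^\lambda G_0(s)\,ds.$$
Both right sides are $2\pi$-periodic, so the $\alpha_i$ are too. Set
$$d_\lambda=\phi_\lambda+\alpha_1(\lambda)\psi_1+\alpha_2(\lambda)\psi_2,\qquad q_\lambda=Q(d_\lambda).$$
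The first equation normalizes $q_\lambda$. Taking the $\alpha_i^*$ and then $\epsilon$ small enough gives $|q_\lambda-1|\le\min(\delta,\frac12)$. Thus $d_\lambda$ is the optimal critic for $q_\lambda$. By the second equation, the generator gradient is $G_0+(\kappa-G_0)=\kappa>0$. ∎

## Appendix B. Paths around a convex set

Step 3 of Lemma 4 used the following elementary fact.

**Lemma 6.** *Let $S$ be a closed convex subset of a normed space $Z$ of dimension at least two. Suppose $S$ contains no translate of a linear subspace of codimension at most one. Then any $x,y\notin S$ are joined by a polygonal curve avoiding $S$.*

*Proof.* Suppose they are not. The segment from $x$ to $y$ then meets $S$, and we translate one such point to the origin.

Take any two-dimensional subspace containing $x$, and hence $y$. In this plane, choose open half-planes $H_x\ni x$ and $H_y\ni y$ that miss $S$. They must be disjoint, so their edges share a direction $n$. This direction is not parallel to $x$, because $x\in H_x$ and $0\notin H_x$.

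Suppose $tn\notin S$ for some $t$. An open half-plane containing $tn$ and missing $S$ excludes the origin, so its edge is not parallel to $n$. It therefore meets both $H_x$ and $H_y$, which gives a polygonal curve from $x$ to $y$ avoiding $S$. This contradiction shows that $\mathbb Rn\subseteq S$.

By convexity, $N=\{n:\mathbb Rn\subseteq S\}$ is a linear subspace contained in $S$. The plane was arbitrary, so $N+\mathbb Rx=Z$, contrary to the hypothesis. ∎
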